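# A Short Convergence Proof for First-Order Minimax Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Si, Lyu and Ji introduced two fully first-order methods for multi-block minimax bilevel optimization, FOSL and MemCS. Their main theorem states that the single-loop method FOSL converges at the rate $\mathcal O(T^{-2/7})$. We give a short, self-contained proof for the same algorithm and the same orders of step sizes. We measure each auxiliary variable by a gap in function value, so that one descent inequality handles all three. The proof needs no Jacobian of the penalized solution, no smoothness estimate for the penalized value function, and no Lipschitz condition on the upper-level Hessian. It gives the rate from any fixed starting point. The same lemmas prove the theorem for MemCS and improve its rate with $P$ sampled blocks from $\mathcal O(P^{-1/5}T^{-1/3})$ to $\mathcal O((PT)^{-1/2}+T^{-1})$.

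## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^{d_x}}\ \Phi(x):=\max_{y\in\mathbb R^{d_y}}\frac1n\sum_{i=1}^n f_i\big(x,y,z_i^*(x)\big),\qquad z_i^*(x):=\arg\min_{u\in\mathbb R^{d_z}}g_i(x,u),\tag{1}$$

where each $f_i$ is strongly concave in $y$ and each $g_i$ is strongly convex in $u$. An algorithm queries gradients of $P$ of the $n$ blocks per iteration.

Yang, Si, Lyu and Ji [1] solve (1) by penalizing lower-level suboptimality with a large multiplier $\lambda$. Their analysis follows the distances from three auxiliary variables to three moving solutions. To do so, it shows that all three solution maps have Lipschitz Jacobians and that two of these Jacobians are $\mathcal O(1/\lambda)$ apart. It then bounds the smoothness of a surrogate objective uniformly in $\lambda$, and derives three recursions by expanding each moving solution [1, Lemmas D.3, D.4, D.6, E.3].

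These steps can be avoided. The gap $h(x,b)-\min_{b'}h(x,b')$ of a smooth, strongly convex problem is jointly smooth in $(x,b)$, even when the minimizer is only Lipschitz. The ordinary descent inequality therefore covers a simultaneous noisy step in $x$ and $b$. This leads to the following results.

- We prove the convergence theorem for FOSL [1, Theorem 4.10] from one pointwise bound on the hypergradient error and one descent lemma for gaps.
- We obtain the rate from any fixed starting point. The Lyapunov function of [1] is in general of order $T^{1/7}$ at time zero, so the bound displayed there yields only $T^{-1/7}$ without a warm start. Taking a square root in the Lyapunov function removes this loss.
- We deduce the convergence theorem for MemCS [1, Theorem 4.12] from the same lemmas, with a better rate under partial participation.

Two points are implicit in [1] and explicit here. The Lipschitz bound on $f_i$ also applies to its last argument, as in the proof of [1, Lemma D.4]. The constant in the rate of FOSL depends on $n/P$. Section 5 shows that the bound stated in [1] fails without either provision.

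## 2 Related Work

**First-order bilevel methods.** Hu, Zhong and Yang [3] treated a multi-block minimax bilevel problem using second derivatives. The closest predecessor of [1] is the work of Kwon, Kwon, Wright and Nowak [2]. They obtained the exponent $2/7$ for one block without maximization, using an increasing multiplier and the smoothness of the penalized solution. We follow them in descending on $\Phi$ itself, and Proposition 4.5 uses the cancellation behind their Lemma 3.1. Better rates are known for other algorithms, which use inner loops [4, 5] or projection and momentum [6]. Our improvement for MemCS uses the observation from [5, 6] that the variance need not grow with $\lambda$ when the two lower-level iterates are close.

**Tracking a moving solution.** Expanding a smooth solution map is the technique of [7, 8]. Huang, Wu, Ma and Ling [9] remove the smoothness requirement by comparing the trajectory with auxiliary sequences whose parameters are frozen. The argument below involves only one iteration at a time.

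**Lyapunov functions built from gaps.** This idea comes from the analysis of gradient descent ascent [10, 11]. It has also been used for a penalty method under a flatness condition [12] and for finite-difference bilevel methods [13]. Concave transformations of Lyapunov functions are standard in drift arguments; see, for example, [14]. Our contribution is to choose three gaps that each involve only $x$ and one auxiliary variable, and to combine them under a square root. We know of no earlier alternative proof of the theorems of [1].

## 3 Algorithms

Both algorithms are those of [1].

### 3.1 The Penalized Problem

Write $z=(z_1,\dots,z_n)$, and give such tuples the inner product $\langle z,z'\rangle=\frac1n\sum_i\langle z_i,z_i'\rangle$. Then $\frac1n\sum_i\|z_i\|\le\|z\|$. Define

$$F(x,y,z)=\frac1n\sum_i f_i(x,y,z_i),\qquad G(x,z)=\frac1n\sum_i g_i(x,z_i),$$

$$\mathcal L_i=f_i(x,y,z_i)+\lambda\big(g_i(x,z_i)-g_i(x,v_i)\big),\qquad \mathcal L=\frac1n\sum_i\mathcal L_i .$$

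For $f_i,g_i,F,G$, the symbol $\nabla_z$ denotes the gradient in the last argument. With our inner product, $\nabla_zG(x,z)=(\nabla_zg_i(x,z_i))_i$, and similarly for $F$. We write $z^*(x)=(z_i^*(x))_i$ and $y^*(x)=\arg\max_yF(x,y,z^*(x))$.

### 3.2 FOSL

Each iteration draws a uniformly random set $I$ of $P$ blocks. Put $p=P/n$. With $\widehat\nabla$ denoting stochastic gradients at the current point, the updates are

$$v_i^+=v_i-\eta_v\widehat\nabla_zg_i(x,v_i),\qquad z_i^+=z_i-\eta_z\widehat\nabla_{z_i}\mathcal L_i\qquad(i\in I),\tag{2}$$

$$y^+=y+\frac{\eta_y}{P}\sum_{i\in I}\widehat\nabla_yf_i(x,y,v_i),\qquad x^+=x-\frac{\eta_x}{P}\sum_{i\in I}\widehat\nabla_x\mathcal L_i .\tag{3}$$

Blocks outside $I$ do not move.

### 3.3 MemCS

MemCS uses exact block gradients and stores no block variables. For each $i\in I$, it draws fresh values of $z_i,v_i$, independently of $I$, and applies (2) to them $K$ times with $(x,y)$ fixed. It then applies (3) once at the resulting points.

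## 4 Main Results

### 4.1 Assumptions

The following correspond to [1, Assumptions 4.3–4.6], with the constants merged and without the Lipschitz condition on $\nabla^2f_i$. As usual for rates of this kind, $\Phi$ is taken to be bounded below.

**Assumption 4.1.** The functions $f_i,g_i$ are twice continuously differentiable. Each $f_i$ is $\mu$-strongly concave in $y$, and each $g_i(x,\cdot)$ is $\mu$-strongly convex.

**Assumption 4.2.** The maps $\nabla f_i$, $\nabla g_i$ and $\nabla^2g_i$ are $L$-Lipschitz. The norms of $\nabla_xf_i$, $\nabla_zf_i$ and $\nabla_xg_i$ are at most $L$.

**Assumption 4.3.** Given the past and $I$, the stochastic gradients of $f_i$ and $g_i$ are unbiased and have variance at most $\sigma^2$.

**Assumption 4.4.** For all $x,y,z$, we have $\frac1n\sum_i\|\nabla_yf_i(x,y,z_i)\|^2\le H\big(1+\|\nabla_yF(x,y,z)\|^2\big)$.

The functions $F$ and $G$ inherit the constants of smoothness and of strong concavity or convexity.

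**Constants.** The letter $C$ denotes constants depending only on $\mu,L,\sigma,H$, and $a\lesssim b$ means $a\le Cb$. The number $\theta\in(0,1)$ is a sufficiently small constant depending on the same quantities. It is chosen last, and no $C$ depends on it.

### 4.2 Convergence Analysis

Let $M(x,z)=\max_yF(x,y,z)$ and $d_x=\nabla_x\mathcal L$. To each $j\in\{y,z,v\}$ we attach an objective $h_j$, an update direction $d_j$, a step size $\alpha_j$, a mean step size $\gamma_j$ and a weight $w_j$. The constant $c_0$ comes from Lemma A.3.

| $j$ | $h_j$ | $d_j$ | $\alpha_j$ | $\gamma_j$ | $w_j$ |
|---|---|---|---|---|---|
| $y$ | $-F(x,y,z^*(x))$ | $-\nabla_yF(x,y,v)$ | $\eta_y$ | $\alpha_y$ | $4c_0$ |
| $z$ | $G(x,z)+M(x,z)/\lambda$ | $\nabla_zG(x,z)+\nabla_zF(x,y,z)/\lambda$ | $\lambda\eta_z$ | $p\alpha_z$ | $\lambda^2$ |
| $v$ | $G(x,v)$ | $\nabla_zG(x,v)$ | $\eta_v$ | $p\alpha_v$ | $\lambda^2$ |

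The first step bounds the hypergradient error by the three auxiliary directions.

**Proposition 4.5.** *Under Assumptions 4.1 and 4.2, for $\lambda\ge1/\theta$ and every $(x,y,z,v)$,*

$$\|d_x-\nabla\Phi(x)\|\lesssim\lambda^{-1}+\|d_y\|+\lambda\|d_z\|+\lambda\|d_v\|.$$

The proof is in Appendix A.2. The second step shows that these directions are paid for by a decrease in the gaps. Let $E_j=h_j-\min_jh_j$ and $s_j=\nabla_jh_j$, where the minimum and gradient are taken in the variable $j$ with $x$ fixed. Set

$$W=\sum_j\frac{w_jE_j}{\gamma_j},\qquad R^2=\lambda^{-2}+\sum_jw_j\big(\|s_j\|^2+\|d_j\|^2\big),\qquad N=\lambda^{-2}+\eta_y+\lambda^3\eta_z+\lambda^2\eta_v .$$

A subscript $t$ denotes evaluation at iteration $t$, and $\mathbb E_t$ is the expectation given the past. The parameters must satisfy

$$\max\{\lambda^{-1},\eta_y,\lambda\eta_z,\eta_v\}\le\theta,\qquad \eta_x\le\theta\min\{\eta_y,\ p\eta_z,\ p\eta_v/\lambda\}.\tag{4}$$

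**Proposition 4.6.** *Under Assumptions 4.1–4.4 and (4), FOSL satisfies*

$$\mathbb E_tW_{t+1}-W_t\le-\tfrac1{16}R_t^2+C\theta^2\|\nabla\Phi(x_t)\|^2+CN.$$

The proof is in Appendix B.2. To state the theorem, put $\gamma=\min_j\gamma_j$ and

$$D_y=\|y_0-y^*(x_0)\|,\qquad D_z=\|z_0-z^*(x_0)\|+\lambda^{-1},\qquad D_v=\|v_0-z^*(x_0)\|.$$

**Theorem 4.7** (Convergence of FOSL). *Under Assumptions 4.1–4.4 and (4),*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\Phi(x_t)\|^2\le\frac{4\big(\Phi(x_0)-\mathbb E\Phi(x_T)+\Delta\big)}{\eta_xT}+C\Big(\frac1{\lambda^2}+\eta_y+\lambda^3\eta_z+\lambda^2\eta_v\Big),\tag{5}$$

*where*

$$\Delta\lesssim\min\Big\{\frac{\eta_x}{\eta_y}D_y^2+\frac{\eta_x\lambda}{p\eta_z}D_z^2+\frac{\eta_x\lambda^2}{p\eta_v}D_v^2,\ \ \frac{\eta_x\lambda}{\gamma}(D_y+D_z+D_v)\Big\}.\tag{6}$$

*In particular, fix $p$ and any starting point. Take $\eta_x,\eta_z=\Theta(T^{-5/7})$, $\eta_y,\eta_v=\Theta(T^{-4/7})$ and $\lambda=\Theta(T^{1/7})$, with a small enough constant in $\eta_x$. Then the left side of (5) is $\mathcal O(T^{-2/7})$.*

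Up to constants and the factor $p$, the conditions (4) are among those of [1, eq. (38)]. The bound in [1] is, up to constants,

$$\frac{\Psi_0-\Psi_T}{\eta_xT}+N+\frac{\eta_x\lambda^2}{P}\Big(1+\frac{\eta_x}{\eta_y}+\frac{\eta_x\lambda}{\eta_z}+\frac{\eta_x\lambda^2}{\eta_v}\Big).\tag{7}$$

Here $\Psi$ is the penalized value function plus three squared tracking errors, weighted as in the first entry of (6) with $p=1$. Thus (5) has the same form, with our Lyapunov function in place of $\Psi$ and without the last term. The second entry of (6) is what permits an arbitrary starting point. We do not track the numerical constants.

**Corollary 4.8.** *Let $\lambda=(pT)^{1/7}$, $\eta_y=\eta_v=\lambda^{-4}$, $\eta_z=\lambda^{-5}$ and $\eta_x=\theta p\lambda^{-5}$. A uniformly chosen iterate $\bar x$ satisfies $\mathbb E\|\nabla\Phi(\bar x)\|^2\le\epsilon$ for some $T=\mathcal O(p^{-1}\epsilon^{-7/2})$. For fixed $p$, this takes $\mathcal O(P\epsilon^{-7/2})$ samples.*

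For MemCS, put $\nu=1/P$ if $P<n$, and $\nu=0$ if $P=n$.

**Theorem 4.9** (Convergence of MemCS). *Let Assumptions 4.1, 4.2 and 4.4 hold. Suppose that $\|z_i^*(x_t)\|\le B$ and that the inner starting points have second moments at most $B^2$. Assume the first condition in (4), $\eta_x\le\theta\eta_y$, and*

$$K\ge\frac{1}{\mu\min\{\eta_v,\lambda\eta_z\}}\log\frac{1+B^2}{\epsilon_{\rm sub}}$$

*for some $\epsilon_{\rm sub}\in(0,1]$. Then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\Phi(x_t)\|^2\lesssim\frac{\Phi(x_0)-\inf\Phi+(\eta_x/\eta_y)D_y^2}{\eta_xT}+\frac1{\lambda^2}+\nu\eta_y+\lambda^2\epsilon_{\rm sub}.\tag{8}$$

**Corollary 4.10.** *In Theorem 4.9, let $\eta_v$ and $\lambda\eta_z$ be of constant order. Admissible parameters of the following orders give the following rates, with $K=\mathcal O(\log(PT))$.*

| Participation | $\eta_x$ | $\eta_y$ | $\lambda$ | $\epsilon_{\rm sub}$ | Rate |
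|---|---|---|---|---|---|
| partial | $P^{1/5}T^{-2/3}$ | $P^{-1/5}T^{-1/2}$ | $P^{1/10}T^{1/6}$ | $P^{-2/5}T^{-2/3}$ | $P^{-1/5}T^{-1/3}$ |
| full | $1$ | $1$ | $T^{1/2}$ | $T^{-2}$ | $T^{-1}$ |
| partial | $\min\{1,\sqrt{P/T}\}$ | $\min\{1,\sqrt{P/T}\}$ | $T^{1/2}$ | $T^{-2}$ | $(PT)^{-1/2}+T^{-1}$ |

The first two rows are the rates of [1, Theorem 4.12]. The third gives the sample complexity $PKT=\widetilde{\mathcal O}(\epsilon^{-2}+P\epsilon^{-1})$, compared with $\widetilde{\mathcal O}(P^{2/5}\epsilon^{-3})$ in [1].

## 5 Discussion of the Hypotheses

This section compares our hypotheses with the wording of [1]. The proofs do not depend on it. Consider the scalar example

$$f_i(x,y,u)=mu-\tfrac12y^2,\qquad g_i(x,u)=u^2+\sin(x+u),$$

with exact gradients, $x_0=\pi/2$, $y_0=0$ and $v_0=0$. Here $\Phi=mz_i^*$ is bounded, $z_i^*(x_0)=0$ and $\Phi'(x_0)=m$.

**Dependence on $n/P$ is necessary.** Take $m=P=1$, $z_0=0$ and $n\ge T^2$. A block drawn for the first time has $z_i=v_i$, so $\nabla_x\mathcal L_i=0$. With probability at least $1/2$, no block is repeated in $T$ draws, and then $x$ never moves. The left side of (5) is therefore at least $1/2$ for every choice of parameters.

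**The bound on $\nabla_zf_i$ is necessary for (7).** Take $n=1$, fix $T$ and the parameters, and let $z_0$ minimize $\mathcal L(x_0,0,\cdot,0)$. All tracking errors in $\Psi_0$ vanish. Since $x$ enters $\mathcal L$ only through two sine terms, $\Psi_0-\Psi_T\le4\lambda$. If no constant were required to bound $\nabla_zf_i=m$, then (7) would stay bounded as $m\to\infty$. But the quantity it bounds is at least $m^2/T$.

**Either reading of heterogeneity suffices.** Assumption 4.4 is the form used in [1, Lemma E.2], whereas [1, Assumption 4.6] is printed with $z_1=\dots=z_n$. The rates also hold under that weaker form.

To see this, note that $\phi(y)=f_i(x,y,u)-f_i(x,y,0)$ is $2L$-smooth and $|\phi|\le L\|u\|$. Hence $\|\nabla\phi\|^2\le4L(\phi-\inf\phi)\le8L^2\|u\|$. Comparing with $z=0$ gives Assumption 4.4 with a larger constant and an extra term $C\|z\|$. For MemCS, this multiplies $\nu\eta_y$ in (8) by $C(1+B)$.

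For FOSL, the proof of Proposition 4.6 gains the term

$$C\eta_y\|v_t\|\lesssim\eta_y\big(\|z^*(x_t)\|+1+R_t^2\big).$$

The part $\eta_yR_t^2$ is absorbed because $\eta_y\le\theta$. Adding the strong convexity inequalities for $G(x,\cdot)$ and $G(x_0,\cdot)$, and using $\|\nabla_xG\|\le L$, gives $\mu\|z^*(x)-z^*(x_0)\|^2\le2L\|x-x_0\|$. By (11) below, $\mathbb E\|x_t-x_0\|\lesssim\eta_x\lambda T$. So (5) gains $\mathcal O\big(\eta_y(1+\sqrt{\eta_x\lambda T})\big)$, which is $\mathcal O(T^{-5/14})$ for the parameters of Theorem 4.7.

## 6 Conclusion

The guarantees for FOSL and MemCS follow from a pointwise bound on the hypergradient error and a descent inequality for gaps. The only solution map differentiated is $z^*$, and it is differentiated once, to obtain $\nabla\Phi$. The appendices contain the complete proofs.

## References

[1] Y. Yang, Z. Si, S. Lyu, K. Ji. First-order minimax bilevel optimization. NeurIPS, 2024.

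[2] J. Kwon, D. Kwon, S. Wright, R. Nowak. A fully first-order method for stochastic bilevel optimization. ICML, 2023. arXiv:2301.10945.

[3] Q. Hu, Y. Zhong, T. Yang. Multi-block min-max bilevel optimization with applications in multi-task deep AUC maximization. arXiv:2206.00260.

[4] L. Chen, Y. Ma, J. Zhang. Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. arXiv:2306.14853.

[5] J. Kwon, D. Kwon, H. Lyu. On the complexity of first-order methods in stochastic bilevel optimization. ICML, 2024.

[6] X. Chen, M. Yang, Q. Hu, T. Yang. A single-loop, constant-batch first-order penalty method for stochastic bilevel optimization. arXiv:2610.07290.

[7] T. Chen, Y. Sun, W. Yin. Closing the gap: Tighter analysis of alternating stochastic gradient methods for bilevel problems. NeurIPS, 2021.

[8] H. Shen, T. Chen. A single-timescale analysis for stochastic approximation with multiple coupled sequences. arXiv:2206.10414.

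[9] Y. Huang, Z. Wu, S. Ma, Q. Ling. Single-timescale multi-sequence stochastic approximation without fixed point smoothness: Theories and applications. arXiv:2410.13743.

[10] J. Yang, N. Kiyavash, N. He. Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems. NeurIPS, 2020.

[11] J. Yang, A. Orvieto, A. Lucchi, N. He. Faster single-loop algorithms for minimax optimization without strong concavity. arXiv:2112.05604.

[12] L. Jiang, Q. Xiao, L. Chen, T. Chen. Beyond value functions: Single-loop bilevel optimization under flatness conditions. arXiv:2507.20400.

[13] J. Ying, G. Wu, Y. Liao. Surrogate tracking for single-loop Hessian-free bilevel optimization: Sharp $\kappa^4$ scaling and tight step sizes. arXiv:2612.27908.

[14] R. Douc, G. Fort, E. Moulines, P. Soulier. Practical drift conditions for subgeometric rates of convergence. Annals of Applied Probability, 2004.

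[15] T. Lin, C. Jin, M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. ICML, 2020.

[16] S. Ghadimi, M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246.

## A Proofs of Preliminary Lemmas

### A.1 Basic Properties

Call $h(a,b)$ *regular* if it is $C$-smooth, meaning that $\nabla h$ is $C$-Lipschitz, and $(1/C)$-strongly convex in $b$. The next two lemmas are standard forms of Danskin's theorem (see [15]) and of the hypergradient formula [16].

**Lemma A.1.** *Let $h$ be regular, with minimizer $b^*(a)$, minimum $h^*(a)$ and gap $E=h-h^*$. Then $\nabla h^*(a)=\nabla_ah(a,b^*(a))$, both $h^*$ and $E$ are $C$-smooth, and*

$$\|\nabla_aE\|\lesssim\|b-b^*(a)\|\lesssim\|\nabla_bh\|,\qquad 0\le E\lesssim\|\nabla_bh\|^2.$$

*Proof.* Strong convexity gives $\|b-b^*(a)\|\lesssim\|\nabla_bh\|$ and $E\le\langle\nabla_bh,b-b^*(a)\rangle\lesssim\|\nabla_bh\|^2$. Apply both bounds at $(a',b^*(a))$, where $\|\nabla_bh\|\lesssim\|a'-a\|$. The first shows that $b^*$ is $C$-Lipschitz. The second gives $h^*(a')=h(a',b^*(a))+\mathcal O(\|a'-a\|^2)$, and hence the formula for $\nabla h^*$. The remaining claims follow because $\nabla_ah$ is $C$-Lipschitz. $\square$

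Define the matrix $J_i(x)$ and the differential operator $\partial_i$ by

$$J_i(x)=\nabla^2_{xz}g_i(x,z_i^*(x))\big[\nabla^2_{zz}g_i(x,z_i^*(x))\big]^{-1},\qquad \partial_i=\nabla_x-J_i(x)\nabla_z .$$

**Lemma A.2.** *For $\lambda\ge1/\theta$, the functions $h_y,h_z,h_v$ are regular. Moreover, $\Phi$ is $C$-smooth, $\|\nabla\Phi\|\lesssim1$, and*

$$\nabla\Phi(x)=\frac1n\sum_i\partial_if_i\big(x,y^*(x),z_i^*(x)\big).\tag{9}$$

*Proof.* The function $h_v=G$ is regular by assumption. Lemma A.1, applied to $-F$ with $a=(x,z)$ and $b=y$, shows that $M$ is $C$-smooth. So $h_z$ is $C$-smooth, and strongly convex in $z$ with modulus $\mu-C/\lambda\ge\mu/2$.

By the implicit function theorem, $z_i^*$ has Jacobian $-J_i^\top$, of norm at most $L/\mu$. Since $\nabla^2g_i$ is bounded and Lipschitz and $\nabla^2_{zz}g_i\succeq\mu\,\mathrm{Id}$, the map $J_i$ is $C$-Lipschitz. The chain rule gives

$$\nabla_xh_y=-\frac1n\sum_i\partial_if_i(x,y,z_i^*(x)),\qquad \nabla_yh_y=-\nabla_yF(x,y,z^*(x)).$$

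Both factors of $J_i\nabla_zf_i$ are bounded and Lipschitz. Hence both gradients are $C$-Lipschitz, and the first is bounded. As $h_y$ is $\mu$-strongly convex in $y$, it is regular. Now apply Lemma A.1 to $\Phi=-\min_yh_y$. $\square$

### A.2 Errors of the Update Directions

Fix $(x,y,z,v)$ and $\lambda\ge1/\theta$, and omit the argument $x$ from $y^*$, $z^*$ and $J_i$. Strong convexity and $\|\nabla_zf_i\|\le L$ give

$$\mu\|v_i-z_i^*\|\le\|d_{v,i}\|,\qquad \mu\|z_i-z_i^*\|\le\|d_{z,i}\|+L/\lambda,\qquad \mu\|y-y^*\|\le\|s_y\|.\tag{10}$$

**Lemma A.3.** *We have $s_v=d_v$. For a constant $c_0\ge1$ depending only on $\mu$ and $L$,*

$$\|s_y-d_y\|^2\le c_0\|d_v\|^2,\qquad \lambda^2\|s_z-d_z\|^2\le c_0\big(\|d_y\|^2+\|d_z\|^2+\|d_v\|^2+\lambda^{-2}\big).$$

*Proof.* Smoothness gives $\|s_y-d_y\|\le L\|v-z^*\|$. Since $M-F$ is the gap of $-F$ in $y$, Lemma A.1 gives

$$\lambda\|s_z-d_z\|=\|\nabla_z(M-F)(x,y,z)\|\lesssim\|\nabla_yF(x,y,z)\|\le\|d_y\|+L\|z-v\|.$$

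Both claims now follow from (10). $\square$

*Proof of Proposition 4.5.* Put $q_i(u)=\partial_ig_i(x,u)-\partial_ig_i(x,z_i^*)$. Substituting $\nabla_x=\partial_i+J_i\nabla_z$ in the three terms of $\nabla_x\mathcal L_i$ gives

$$\nabla_x\mathcal L_i=\partial_if_i(x,y,z_i)+\lambda\big(q_i(z_i)-q_i(v_i)\big)+\lambda J_i(d_{z,i}-d_{v,i}).$$

The Jacobian of $q_i$ is $\nabla^2_{xz}g_i(x,u)-J_i\nabla^2_{zz}g_i(x,u)$. It is bounded and Lipschitz, and it vanishes at $z_i^*$. Therefore

$$\|q_i(u)\|\lesssim\min\{\|u-z_i^*\|,\ \|u-z_i^*\|^2\}.$$

By (10), $\|q_i(v_i)\|\lesssim\|d_{v,i}\|$ and $\|q_i(z_i)\|\lesssim\|d_{z,i}\|+\lambda^{-2}$. For the latter, use the linear bound if $\|d_{z,i}\|\ge1/\lambda$ and the quadratic bound otherwise. Consequently,

$$\|\nabla_x\mathcal L_i-\partial_if_i(x,y^*,z_i^*)\|\lesssim\|y-y^*\|+\|z_i-z_i^*\|+\lambda\|d_{z,i}\|+\lambda\|d_{v,i}\|+\lambda^{-1}.$$

Average over $i$, and use (9), (10) and the bound $\|s_y\|\lesssim\|d_y\|+\|d_v\|$ from Lemma A.3. $\square$

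## B Proofs of Theorem 4.7 and Corollary 4.8

We omit the index $t$ and mark the next iterate by $+$. Write $a=\|\nabla\Phi(x)\|$. By induction, the iterates have finite second moments, so all expectations below are finite.

### B.1 Bounds of Estimators

Each block is sampled with probability $p$. Hence, for $j\in\{y,z,v\}$,

$$\begin{aligned}\mathbb E_t[x^+-x]&=-\eta_xd_x,&\qquad \mathbb E_t\|x^+-x\|^2&\lesssim\eta_x^2\lambda^2,\\ \mathbb E_t[j^+-j]&=-\gamma_jd_j,&\qquad \mathbb E_t\|j^+-j\|^2&\lesssim\gamma_j\alpha_j(\|d_j\|^2+1).\end{aligned}\tag{11}$$

For $z$ and $v$, a sampled block moves by $-\alpha_j$ times an unbiased estimate of $d_{j,i}$ with variance at most $C$. For $x$ and $y$, apply Jensen's inequality to the averages in (3). Then use the gradient bounds of Assumption 4.2 for $x$, and Assumption 4.4 for $y$.

### B.2 Descent in the Gaps

**Lemma B.1.** *Let $j\in\{y,z,v\}$, $\lambda\ge1/\theta$ and $\alpha_j\le\theta$. Suppose that a random step has the means in (11), and that $\mathbb E_t\|j^+-j\|^2\lesssim\gamma_j\alpha_j(\|d_j\|^2+\tau)$ for some $\tau\ge0$. Then*

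$$\frac{\mathbb E_tE_j^+-E_j}{\gamma_j}\le-\frac{\|s_j\|^2+\|d_j\|^2}4+\frac{\|s_j-d_j\|^2}2+C\Big(\frac{\eta_x^2}{\gamma_j^2}\|d_x\|^2+\frac{\mathbb E_t\|x^+-x\|^2}{\gamma_j}+\alpha_j\tau\Big).$$

*Proof.* The gap $E_j$ depends only on $x$ and $j$. By Lemmas A.1 and A.2, it is $C$-smooth, with $\nabla_jE_j=s_j$ and $\|\nabla_xE_j\|\lesssim\|s_j\|$. So the left side is at most

$$-\langle s_j,d_j\rangle+C\frac{\eta_x}{\gamma_j}\|s_j\|\|d_x\|+C\frac{\mathbb E_t\|x^+-x\|^2}{\gamma_j}+C\alpha_j(\|d_j\|^2+\tau).$$

The first term equals $\frac12(\|s_j-d_j\|^2-\|s_j\|^2-\|d_j\|^2)$. The second is at most $\frac14\|s_j\|^2+C\eta_x^2\gamma_j^{-2}\|d_x\|^2$. In the last, $C\alpha_j\le\frac14$ for small $\theta$. $\square$

*Proof of Proposition 4.6.* Apply Lemma B.1 with $\tau=1$, multiply by $w_j$ and sum over $j$. The negative terms add up to $-\frac14(R^2-\lambda^{-2})$. For $\lambda\ge5c_0$, Lemma A.3 gives

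$$\frac12\sum_jw_j\|s_j-d_j\|^2\le\frac{c_0}2\|d_y\|^2+\frac{5c_0^2}2\big(\|d_z\|^2+\|d_v\|^2\big)+\frac{c_0}{2\lambda^2}\le\frac18R^2+CN.$$

By (4), we have $\eta_x\le\theta\gamma_y$, $\lambda\eta_x\le\theta\min\{\gamma_z,\gamma_v\}$ and $\eta_x\lambda^2\le N$. Hence, for each $j$,

$$w_j\eta_x^2/\gamma_j^2\lesssim\theta^2,\qquad w_j\eta_x^2\lambda^2/\gamma_j\lesssim N,\qquad w_j\alpha_j\lesssim N.$$

Together with (11), these bounds give

$$\mathbb E_tW^+-W\le-\tfrac18R^2+C\theta^2\|d_x\|^2+CN.$$

Finally, $\|d_x\|\le a+CR$ by Proposition 4.5. For small $\theta$, the resulting term $C\theta^2R^2$ is at most $R^2/16$. $\square$

### B.3 Descent in the Objective Function

Let $S=\sqrt{1+\gamma W}$. Lemma A.1 gives $\gamma W\le\sum_jw_jE_j\lesssim R^2$, so $1\le S\lesssim1+R$. By the smoothness of $\Phi$, (11) and Proposition 4.5,

$$\frac{\mathbb E_t\Phi(x^+)-\Phi(x)}{\eta_x}\le-a^2+CaR+C\eta_x\lambda^2\le-\frac{a^2}2+A\frac{R^2}S+CN\tag{12}$$

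for a constant $A\lesssim1$. To check the last step when $R\le1$, use Young's inequality and $S\lesssim1$. When $R>1$, use $a\lesssim1$ and $S\lesssim R$, which give $aR\lesssim R\lesssim R^2/S$.

### B.4 Descent in the Lyapunov Function

*Proof of Theorem 4.7.* Concavity of the square root, Proposition 4.6 and $S\ge1$ give

$$\frac{\mathbb E_tS^+-S}{\gamma}\le\frac{\mathbb E_tW^+-W}{2S}\le-\frac{R^2}{32S}+C\theta^2a^2+CN.\tag{13}$$

Define

$$V=\Phi(x)+32A\,\frac{\eta_x}\gamma\,(S-1).$$

Add $32A$ times (13) to (12). The terms in $R^2/S$ cancel, and for small $\theta$ we obtain

$$\mathbb E_tV^+-V\le\eta_x\big(-\tfrac14a^2+CN\big).$$

Sum over $t$, take expectations and use $V_T\ge\Phi(x_T)$. This proves (5) with $\Delta=V_0-\Phi(x_0)$.

At time zero, $\|s_j\|\le LD_j$; for $j=z$ this uses $\|\nabla_zM\|\le L$, which follows from the gradient formula in Lemma A.1. Thus $E_j\lesssim D_j^2$, and

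$$W_0\lesssim\sum_jw_jD_j^2/\gamma_j,\qquad \gamma W_0\lesssim\lambda^2\sum_jD_j^2.$$

Now (6) follows from $\sqrt{1+r}-1\le\min\{r,\sqrt r\}$.

The stated parameters satisfy (4) for large $T$. They make $\eta_x\lambda/\gamma$ bounded, so $\Delta=\mathcal O(1)$. Both $1/(\eta_xT)$ and $N$ are $\mathcal O(T^{-2/7})$, which gives the rate. $\square$

*Proof of Corollary 4.8.* Condition (4) holds once $\lambda\ge1/\theta$. We have $\eta_x\lambda/\gamma=\theta$, $\eta_xT=\theta\lambda^2$ and $N\le4\lambda^{-2}$. So the right side of (5) is $\mathcal O((pT)^{-2/7})$. $\square$

## C Proofs of Theorem 4.9 and Corollary 4.10

### C.1 Bounds of Sub-loop Errors

For the analysis, run the inner loops on all blocks before drawing $I$, and call their outputs $z,v$. This does not change the law of $(x_t,y_t)$. In this appendix, $\mathbb E_t$ also conditions on these outputs.

The inner loops are gradient descent on $g_i(x,\cdot)$ and $g_i(x,\cdot)+f_i(x,y,\cdot)/\lambda$, with steps $\alpha_v$ and $\alpha_z$. For small $\theta$, both Hessians have eigenvalues in $[\mu/2,2L]$ and $\alpha_j\le1/(2L)$. Each step therefore multiplies the gradient norm by at most $1-\mu\alpha_j/2$. The initial gradients have second moments $\lesssim1+B^2$. By the choice of $K$,

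$$e:=\lambda^{-2}+\lambda^2\big(\|d_z\|^2+\|d_v\|^2\big)\qquad\text{satisfies}\qquad \mathbb Ee\lesssim\lambda^{-2}+\lambda^2\epsilon_{\rm sub}.\tag{14}$$

### C.2 Bounds of Estimators

Two distinct blocks both lie in $I$ with probability $\frac{P(P-1)}{n(n-1)}$. Expanding the square shows that, for any vectors $u_i$ with mean $\bar u$,

$$\mathbb E\Big\|\frac1P\sum_{i\in I}u_i\Big\|^2\le\|\bar u\|^2+\frac\nu n\sum_i\|u_i\|^2.$$

We have $\|\nabla_x\mathcal L_i\|\le L+\lambda L\|z_i-v_i\|$. By (10), the mean square of this quantity over $i$ is $\lesssim1+e$. Using Assumption 4.4 for $y$, we obtain

$$\mathbb E_t\|x^+-x\|^2\lesssim\eta_x^2(\|d_x\|^2+\nu+e),\qquad \mathbb E_t\|y^+-y\|^2\lesssim\eta_y^2(\|d_y\|^2+\nu).$$

The mean steps of $x$ and $y$ are as in (11).

### C.3 Descent in the Lyapunov Function

Use the smoothness of $\Phi$, the identity $-2\langle\nabla\Phi,d_x\rangle=\|d_x-\nabla\Phi\|^2-a^2-\|d_x\|^2$, and Proposition 4.5. For small $\theta$ and a constant $A'\lesssim1$, they give

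$$\frac{\mathbb E_t\Phi(x^+)-\Phi(x)}{\eta_x}\le-\frac{a^2}2-\frac{\|d_x\|^2}4+A'\|d_y\|^2+C(\nu\eta_y+e).$$

Lemma B.1 with $\tau=\nu$, Lemma A.3 and $\eta_x\le\theta\eta_y$ give

$$\frac{\mathbb E_tE_y^+-E_y}{\eta_y}\le-\frac{\|d_y\|^2}4+C\theta^2\|d_x\|^2+C(\nu\eta_y+e).$$

Add $4A'$ times the second inequality to the first. For small $\theta$, the function $V'=\Phi+4A'(\eta_x/\eta_y)E_y$ satisfies

$$\mathbb E_tV'^{+}-V'\le\eta_x\big(-\tfrac12a^2+C(\nu\eta_y+e)\big).$$

Sum over $t$ and take expectations. Then (14), $V'\ge\inf\Phi$ and $E_y(x_0,y_0)\lesssim D_y^2$ give (8). Substituting each row of the table into (8) proves Corollary 4.10. $\square$
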